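# Sharp Neural Scaling Laws of Deep Operator Networks for a Pendulum with Unknown Force

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling theory of Liu, Zhang, Liao and Schaeffer gives power laws for the Deep Operator Network (DeepONet) when the inputs span a finite-dimensional space, and logarithmic laws in general. Its first example is the forced pendulum. We determine the laws of this example when the input $u$ ranges over an entire Lipschitz ball and the force $g$ in $\ddot x=g(x,\dot x)+u$ is an unknown Lipschitz function. Up to logarithmic factors, DeepONets of polylogarithmic depth with $N_\#$ parameters have uniform error $N_\#^{-5/8}$, and root-mean-square error $N_\#^{-3/4}$ under the worst input distribution. Least squares on $n$ trajectories has squared generalization error $n^{-3/5}$. With $n_y$ noisy observations per trajectory, the minimax rate is $n^{-1}+(nn_y)^{-3/5}$. Each exponent is matched by a lower bound. The corresponding rates for $g$ itself are $N_\#^{-1/2}$ and $n^{-1/2}$, so the solution operator is polynomially cheaper to represent and to learn than the equation that defines it.

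**Key words:** deep operator learning, neural scaling law, metric entropy, minimax rate

## 1 Introduction

Operator networks learn the response of a physical system from examples, without being told its governing equation. The architecture of Chen and Chen (1995) and its deep version, DeepONet (Lu et al., 2021), expand the response in learned basis functions whose coefficients depend on the input. A neural scaling law describes how the error decreases with the model size $N_\#$ or the data size $n$.

For Lipschitz operators on a ball of Lipschitz functions, Liu et al. (2024) proved error bounds that decay like powers of $\log N_\#$ and $\log n$. They obtained power laws by confining the inputs to a finite-dimensional space. Some restriction is necessary, since general Lipschitz operators admit no algebraic learning rate (Kovachki et al., 2024; Adcock et al., 2025). Sharp algebraic rates are known for classes of linear operators (Chen and Sanz-Alonso, 2026) and holomorphic operators (Hoang et al., 2026). Brugiapaglia et al. (2026) list the search for scientifically relevant classes with algebraic minimax rates as an open direction.

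The first example in Liu et al. (2024) is the forced pendulum. For the sine force, Lanthaler et al. (2022) obtained fast approximation rates from holomorphy. A learner who does not know the force faces a different problem, which leads to our question.

> What are the scaling laws of the forced pendulum if its input and its force are only known to be Lipschitz?

For nonlinearities of finite smoothness, the usual approach is to approximate the nonlinearity and then emulate a numerical solver (Chandramoorthy et al., 2026; Kratsios et al., 2026). Jacot (2026) showed that multilevel randomization can reduce the cost of a solver to about that of one evaluation of the vector field. For a Lipschitz force of two variables, this cost is $\varepsilon^{-2}$ at accuracy $\varepsilon$. Lower bounds for estimating the vector field itself are given by Schötz and Siebel (2024).

We show that the solution operator costs polynomially less than the force. Our results are listed below and in Table 1, with logarithmic factors omitted.

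1. The optimal uniform approximation error of DeepONet is $N_\#^{-5/8}$. The operator class has metric entropy $\varepsilon^{-8/5}$.
2. Under the worst input distribution, the optimal root-mean-square error is $N_\#^{-3/4}$.
3. Least squares over DeepONets has squared generalization error at most $n^{-3/5}$, for every input distribution.
4. With $n_y$ observations per trajectory, the minimax rate is $n^{-1}+(nn_y)^{-3/5}$. In particular, least squares is optimal for bounded $n_y$.

| | Uniform error | Root-mean-square error | Squared generalization error |
|---|---|---|---|
| General bound of Liu et al. (2024) | $\frac{\log\log N_\#}{\log N_\#}$ | $\frac{\log\log N_\#}{\log N_\#}$ | $\big(\frac{\log\log n}{\log n}\big)^2$ |
| The force itself (classical) | $N_\#^{-1/2}$ | $N_\#^{-1/2}$ | $n^{-1/2}$ |
| The solution operator (sharp) | $N_\#^{-5/8}$ | $N_\#^{-3/4}$ | $n^{-3/5}$ |

*Table 1. Error rates for bounded $n_y$. The second row refers to approximating a Lipschitz function of two variables and estimating it from direct noisy values.*

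Several ingredients are borrowed. The uniform upper bound uses the parabolic frequency decomposition familiar from curvelets (Candès and Donoho, 2004). The mean-square upper bound uses random sparsification in the manner of Achlioptas and McSherry (2007). The uniform lower bound steers a smooth curve through a random medium, an idea related to Arias-Castro et al. (2005). To our knowledge, the exponents above are new.

Section 2 collects the tools, and Section 3 defines the problem. The theorems are stated in Section 4 and proved in Section 5. Section 6 concludes, and the appendix proves the auxiliary results.

## 2 Preliminary

### 2.1 Neural Network

A ReLU network alternates affine maps with the coordinatewise function $t\mapsto t_+=\max\{t,0\}$. Its size is the number of its nonzero weights and biases. No parameters are shared.

Given a small tolerance $\delta$, we say that a network has *cost* $\widetilde O(M)$ if its size is at most $M\log^C(1/\delta)$, its depth is at most $\log^C(1/\delta)$, and its parameters are bounded by $\delta^{-C}$. Costs add when networks run in parallel, or when polylogarithmically many are composed.

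Maxima, minima and the clipping $\mathrm{CL}_a(t)=\min\{\max\{t,-a\},a\}$ are computed exactly. All partial sums of $m$ numbers cost $\widetilde O(m)$, by repeated doubling. Two numbers bounded by $\delta^{-C}$ can be multiplied to accuracy $\delta^C$ at cost $\widetilde O(1)$ (Yarotsky, 2017, Proposition 3, after rescaling).

### 2.2 Partition of Unity and Patch Functions

For $\xi\in\mathbb R^d$ with $d\in\{1,2\}$, let
$$
\Lambda(\xi)=\prod_{i=1}^d p\big((1-|\xi_i|)_+\big).
$$
We use $p(t)=t$, called the *hat*, and $p(t)=10t^3-15t^4+6t^5$, called the *$C^2$ bump*. In both cases the integer translates of $\Lambda$ sum to one. A *patch function with $T$ patches* is
$$
\varphi(z)=\sum_{\nu\in E}\Lambda(Az-\nu)\,P_\nu(Az-\nu),\qquad z\in\mathbb R^2,
$$
where $A\in\mathbb R^{d\times2}$, the set $E\subset\mathbb Z^d$ has $T$ elements, and the $P_\nu$ are polynomials.

**Lemma 1.** *Suppose that $m$, $T$, the entries of $A$, the indices in $E$ and the coefficients of the $P_\nu$ are bounded by a fixed power of $1/\delta$, and that the degrees are $O(\log(1/\delta))$. Then a network of cost $\widetilde O(m+T)$ evaluates $\varphi$ at any $m$ points of $[-4,4]^2$, with error at most any prescribed power of $\delta$.*

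This is a ReLU form of mass production for Boolean circuits (Uhlig, 1974; Paul, 1976), and we use it only as a tool. Since a continuous network cannot round its inputs, we include a proof in Appendix C.1.

### 2.3 Notation

We write $|z|$ and $|z|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^2)$. For operators, $\|G\|_{\infty,\infty}=\sup_u\sup_t|G(u)(t)|$. The covering number of a set $\mathcal F$ in this norm is $\mathcal N(\varepsilon,\mathcal F)$. The positive constants $c,C$ may change from line to line. They depend only on the constant $A_0$ of Section 3.2 and, in statistical statements, on the noise level. The symbol $\widetilde O$ hides powers of logarithms.

## 3 Problem Setup and Deep Operator Learning

### 3.1 Problem Setup and Example

The input set $U$ consists of all 1-Lipschitz functions $u:[0,1]\to[-1,1]$.

**Assumption 1.** The force $g:\mathbb R^2\to[-1,1]$ satisfies $|g(z)-g(z')|\le|z-z'|_\infty$.

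For such a force, let $G_g(u)=x$ be the solution of
$$
\ddot x=g(x,\dot x)+u\quad\text{on }[0,1],\qquad x(0)=\dot x(0)=0. \tag{1}
$$
We denote the set of all these operators by $\mathcal P$.

**Example 1.** The force $g(x,y)=-\gamma\sin x$ with $0<\gamma\le1$ gives the angle of the pendulum in Liu et al. (2024, Example 1). Assumption 1 also allows nonsmooth restoring forces and friction that depends on position.

Every output is 2-Lipschitz and bounded by 1. By Grönwall's inequality, $\|G_g(u)-G_g(u')\|_{L^\infty}\le C\|u-u'\|_{L^2}$. Thus Assumptions 1–3 of Liu et al. (2024) hold with $d_1=d_2=1$. Their low-dimensional Assumption 4 fails.

### 3.2 Deep Operator Learning

Fix a sufficiently large constant $A_0$. The class $\mathcal G(N_\#)$ consists of the operators
$$
G_{\rm NN}(u)(t)=\mathrm{CL}_1\Big(\sum_{k=1}^N a_k(\mathbf u)\,q_k(t)\Big),\qquad N\le N_\#,
$$
where $\mathbf u$ lists the values of $u$ at the multiples of $2^{-\lceil\log_2N_\#\rceil}$. The branch nets $a_k$ and trunk nets $q_k$ are separate ReLU networks. Each has width at most $N_\#$, depth at most $\log^{A_0}N_\#$ and parameters bounded by $N_\#^{A_0}$. Their sizes sum to at most $N_\#$.

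This is the architecture of Liu et al. (2024), with the parameter budget imposed on the total instead of on each subnetwork.

**Lemma 2.** *For $N_\#\ge3$ and $0<\varepsilon\le1$, we have $\log\mathcal N(\varepsilon,\mathcal G(N_\#))\le CN_\#\log^C(N_\#/\varepsilon)$.*

This standard estimate is proved in Appendix C.2.

## 4 Main Results

### 4.1 Approximation Error and Model Scaling Laws

We begin with the uniform norm.

**Theorem 1.** *For all large $N_\#$,*
$$
\frac{N_\#^{-5/8}}{\log^CN_\#}\le\sup_{G\in\mathcal P}\ \inf_{G_{\rm NN}\in\mathcal G(N_\#)}\|G_{\rm NN}-G\|_{\infty,\infty}\le N_\#^{-5/8}\log^CN_\#.
$$
*Moreover, $c\,\varepsilon^{-8/5}\le\log\mathcal N(\varepsilon,\mathcal P)\le\varepsilon^{-8/5}\log^C(1/\varepsilon)$ for all small $\varepsilon$.*

The exponent changes when the error is averaged. Let $\rho_u$ and $\rho_y$ denote probability distributions on $U$ and $[0,1]$.

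**Theorem 2.** *For all large $N_\#$,*
$$
\frac{N_\#^{-3/4}}{\log^CN_\#}\le\sup_{\rho_u,\rho_y}\ \sup_{G\in\mathcal P}\ \inf_{G_{\rm NN}\in\mathcal G(N_\#)}\|G_{\rm NN}-G\|_{L^2(\rho_u\otimes\rho_y)}\le N_\#^{-3/4}\log^CN_\#.
$$

The proofs are in Sections 5.1 and 5.2. We make three comments.

- **Model scaling law.** The forces in Assumption 1 have entropy of order $\varepsilon^{-2}$ on a square. At polylogarithmic depth, a construction that first recovers $g$ to accuracy $\varepsilon$ therefore needs about $\varepsilon^{-2}$ parameters. Our networks need only $\varepsilon^{-8/5}$ or $\varepsilon^{-4/3}$.

- **Origin of the exponents.** The following count is heuristic. Let $g$ equal $\pm h$ at random on $h^{-2}$ cells of side $h$. A fixed trajectory crosses $1/h$ cells and receives a net impulse $h^{3/2}$, which suggests the exponent $2/(3/2)=4/3$. A Lipschitz input can shift the trajectory by one cell in time $h^{1/2}$. An input chosen with knowledge of $g$ can therefore pick the better of two routes $h^{-1/2}$ times, gaining $h^{7/4}$ each time. The total impulse $h^{5/4}$ suggests the exponent $2/(5/4)=8/5$.

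- **Optimality.** Both lower bounds come from packings of $\mathcal P$. They apply to every model class that satisfies the bound of Lemma 2.

### 4.2 Generalization Error and Data Scaling Law

We use the sampling scheme of Liu et al. (2024).

**Setting 1.** For $i\le n$ and $j\le n_y$, we observe $u_i\sim\rho_u$, $t_{ij}\sim\rho_y$ and $v_{ij}=G(u_i)(t_{ij})+\xi_{ij}$. The noise variables $\xi_{ij}$ are centered and sub-Gaussian with variance proxy $\sigma^2$. All inputs, times and noise variables are independent.

Let $\widehat G$ minimize $\sum_{i,j}(G_{\rm NN}(u_i)(t_{ij})-v_{ij})^2$ over $\mathcal G(N_\#)$.

**Theorem 3.** *Consider Setting 1 with $n$ large and $N_\#=\lceil n^{2/5}\rceil$. For all $G\in\mathcal P$ and all $\rho_u,\rho_y,n_y$,*
$$
\mathbb E\|\widehat G-G\|^2_{L^2(\rho_u\otimes\rho_y)}\le n^{-3/5}\log^Cn.
$$

**Theorem 4.** *In Setting 1, let $\rho_y$ be uniform and let the noise be Gaussian with variance $\sigma^2>0$. Define*
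$$
\mathcal R(n,n_y)=\inf_{\overline G}\ \sup_{\rho_u}\ \sup_{G\in\mathcal P}\ \mathbb E\|\overline G-G\|^2_{L^2(\rho_u\otimes\rho_y)},
$$
*where the infimum is over all estimators. For large $n$ and all $n_y\ge1$,*
$$
\frac cn+\frac c{(nn_y)^{3/5}}\le\mathcal R(n,n_y)\le\frac{C\log^3n}n+\frac{\log^C(nn_y)}{(nn_y)^{3/5}}.
$$
*The upper bound is attained by an estimator that returns a DeepONet.*

The proofs are in Sections 5.3 and 5.4.

- **Data scaling law.** For bounded $n_y$, least squares is minimax optimal up to logarithms, although its model class contains no information about (1). Its rate beats the rate $n^{-1/2}$ for estimating $g$ from direct observations.

- **Effects of $n$ and $n_y$.** Additional observation times are as valuable as additional trajectories until $n_y$ reaches about $n^{2/3}$. Beyond that point they do not improve the rate. The estimator of Theorem 4 follows least squares with a projection that uses the class $\mathcal P$.

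- **Connection to existing works.** Liu et al. (2024) balance the squared uniform approximation error against a variance term $N_\#/n$. By Theorem 1, the best rate that this balance can give for $\mathcal P$ is $n^{-5/9}$. The optimal rate requires the approximation of Theorem 2, which depends on the input distribution.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

Equation (1) involves $g$ only through its integrals along curves in the phase plane. We approximate these integrals.

Call a curve $v=(x,\dot x)$ on $[0,1]$ *admissible* if $v(0)=0$, $|\ddot x|\le2$, and $\ddot x$ is 3-Lipschitz. Every solution of (1) gives an admissible curve.

Let $\delta$ be a small power of $1/4$ and put $\tau=\delta^{1/2}$. A *$\delta$-polygon* is a continuous curve $V=(X,Y)$ that is affine between consecutive multiples of $\tau$ and satisfies $\sup_t|V(t)-v(t)|_\infty\le500\delta$ for some admissible $v$. Difference quotients give $\dot V=\dot v+O(\tau)$. Hence $V$ stays in $Q=[-3,3]^2$, and away from its vertices
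$$
|\dot V|\le C,\qquad|\dot V(t)-\dot V(t')|\le C(|t-t'|+\tau),\qquad|\dot X-Y|\le C\tau. \tag{2}
$$

An *integration rule* is a network that maps the vertices of $V$ to numbers $R_i(V)$ for $0\le i\le1/\tau$. It is *accurate on $V$* if
$$
\Big|R_i(V)-\int_0^{i\tau}g(V(t))\,dt\Big|\le\delta\quad\text{for all }i.
$$

**Theorem 5.** *Under Assumption 1, for every small $\delta$ there is an integration rule of cost $\widetilde O(\delta^{-8/5})$ that is accurate on all $\delta$-polygons.*

Theorem 5 is proved in Appendix A.1. The next lemma, proved in Appendix A.3, turns integration rules into DeepONets.

**Lemma 3.** *Let $\alpha\in\{8/5,4/3\}$, and let $g$ satisfy Assumption 1.*

*(i) Suppose that for every small $\delta$, some rule of cost $\widetilde O(\delta^{-\alpha})$ is accurate on all $\delta$-polygons. Then for large $N_\#$, some element of $\mathcal G(N_\#)$ is within $N_\#^{-1/\alpha}\log^CN_\#$ of $G_g$ in $\|\cdot\|_{\infty,\infty}$.*

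*(ii) Suppose instead that a random rule of this cost is accurate on each fixed $\delta$-polygon with probability at least $1-\delta^3$. Then for all $\rho_u,\rho_y$, the same conclusion holds in $L^2(\rho_u\otimes\rho_y)$.*

The lower bound rests on a packing constructed in Appendix B.1.

**Lemma 4.** *For all small $\varepsilon$, the class $\mathcal P$ contains $\exp(c\varepsilon^{-8/5})$ operators at mutual distance at least $\varepsilon$ in $\|\cdot\|_{\infty,\infty}$.*

*Proof of Theorem 1.* Theorem 5 and Lemma 3(i) give the upper approximation bound. Combining it with Lemma 2 gives the upper entropy bound. Lemma 4 gives the lower entropy bound.

Suppose that $\mathcal G(N_\#)$ approximates every operator of Lemma 4 within $\varepsilon/5$. The approximants are $3\varepsilon/5$-separated, so Lemma 2 yields
$$
c\varepsilon^{-8/5}\le CN_\#\log^C(N_\#/\varepsilon).
$$
This fails for $\varepsilon=N_\#^{-5/8}\log^{-C'}N_\#$ when $C'$ is large. ∎

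### 5.2 Proof of Theorem 2

We use the following two results, proved in Appendices A.2 and B.2.

**Theorem 6.** *Under Assumption 1, for every small $\delta$ there is a random integration rule of cost $\widetilde O(\delta^{-4/3})$ that is accurate on each fixed $\delta$-polygon with probability at least $1-\delta^3$.*

**Lemma 5.** *For all small $h$, there are a finitely supported $\rho_u$ and $\exp(ch^{-4/3})$ operators in $\mathcal P$, all vanishing at $u=0$, any two of which satisfy*
$$
ch\le\|G-G'\|_{L^2(\rho_u\otimes dt)}\le h.
$$

*Proof of Theorem 2.* Theorem 6 and Lemma 3(ii) give the upper bound. A cover in $\|\cdot\|_{\infty,\infty}$ is also a cover in $L^2(\rho_u\otimes dt)$. The counting argument of Section 5.1, applied to Lemma 5, therefore gives the lower bound. ∎

### 5.3 Proof of Theorem 3

We need the usual bias–variance inequality, in a form that permits different design distributions. It is proved in Appendix C.3.

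**Lemma 6.** *Suppose that the design points $(u_i,t_{ij})$ fall into $m$ independent groups of equal size, not necessarily identically distributed. Let the noise be as in Setting 1, and let $\mu$ be the average of the laws of the design points. Then for $G\in\mathcal P$,*
$$
\mathbb E\|\widehat G-G\|_{L^2(\mu)}^2\le4\inf_{F\in\mathcal G(N_\#)}\|F-G\|^2_{L^2(\mu)}+C\,\frac{1+\log\mathcal N(1/m,\mathcal G(N_\#))}m.
$$

*Proof of Theorem 3.* Take one group per trajectory, so that $m=n$ and $\mu=\rho_u\otimes\rho_y$. By Theorem 2 and Lemma 2, the bound of Lemma 6 is $\widetilde O(N_\#^{-3/2}+N_\#/n)$. For $N_\#=\lceil n^{2/5}\rceil$ this is $\widetilde O(n^{-3/5})$. ∎

### 5.4 Proof of Theorem 4

We use Srebro et al. (2010, Theorem 1), specialized to the square loss.

**Lemma 7.** *Let $\mathcal F$ be a class of functions bounded by 2, with Rademacher complexity at most $r_n$ on every sample of size $n\ge2$. Let $\rho_n$ be the empirical measure of $n$ independent samples from $\rho$. For $s\ge1$, with probability at least $1-e^{-s}$, every $f\in\mathcal F$ satisfies*
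$$
\int f^2d\rho\le2\int f^2d\rho_n+C\big(r_n^2\log^3n+s/n\big).
$$

*Proof of Theorem 4.*

**• Upper bound.** Let $\rho_n$ be the empirical measure of the inputs, and let $\|\cdot\|_n$ be the norm of $L^2(\rho_n\otimes dt)$. Compute $\widehat G$ with $N_\#=\lceil(nn_y)^{2/5}\rceil$.

Conditionally on the inputs, all $nn_y$ design points are independent. Apply Lemma 6 with $m=nn_y$, and Theorem 2 with the distribution $\rho_n$. This gives
$$
\mathbb E\|\widehat G-G\|_n^2\le(nn_y)^{-3/5}\log^C(nn_y). \tag{3}
$$

By Theorem 1, there is a finite set $\mathcal H$ of DeepONets at Hausdorff distance at most $n^{-1/2}$ from $\mathcal P$ in $\|\cdot\|_{\infty,\infty}$. Let $\overline G\in\mathcal H$ be closest to $\widehat G$ in $\|\cdot\|_n$, and choose $G'\in\mathcal P$ with $\|G'-\overline G\|_{\infty,\infty}\le 2n^{-1/2}$. The triangle inequality gives
$$
\|G'-G\|_n\le2\|\widehat G-G\|_n+3n^{-1/2}. \tag{4}
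$$

Fix $t$ and consider the functions $u\mapsto(F-G)(u)(t)$ with $F\in\mathcal P$. Their entropy in the supremum norm is $\widetilde O(\varepsilon^{-8/5})$. Since $8/5<2$, Dudley's entropy integral converges and $r_n\le Cn^{-1/2}$. Integrating the bound of Lemma 7 over $s$ and then over $t$ yields
$$
\mathbb E\sup_{F\in\mathcal P}\Big(\|F-G\|^2_{L^2(\rho_u\otimes dt)}-2\|F-G\|_n^2\Big)\le\frac{C\log^3n}n.
$$
Taking $F=G'$ and using (3) and (4) proves the upper bound.

**• Lower bound.** We use Fano's inequality in the following form (Tsybakov, 2009, Theorem 2.5). If $K\ge3$ hypotheses are $s$-separated and their mutual Kullback–Leibler divergences are at most $\frac1{16}\log K$, then the minimax squared error is at least $cs^2$.

For the operators of Lemma 5, the divergences are at most $nn_yh^2/(2\sigma^2)$, while $\log K\ge ch^{-4/3}$. Choosing $h=c'(nn_y)^{-3/10}$ with $c'$ small gives $\mathcal R\ge c(nn_y)^{-3/5}$.

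Next, use Lemma 5 with one fixed $h$. It provides two operators that agree at $u=0$ and differ at some input $u_*$. Let $\rho_u$ put mass $1/(2n)$ on $u_*$ and the rest on $0$. With probability at least $1/2$, the input $u_*$ is never drawn, and on this event both operators give the same law of the data. Hence $\mathcal R\ge c/n$. ∎

## 6 Conclusion

The pendulum with an unknown Lipschitz force obeys power scaling laws on an infinite-dimensional input set, without any holomorphy. We have found their exact exponents. The uniform and mean-square laws differ because a worst-case input can steer toward the fine structure of the force. Both are faster than the law for the force itself. We have not determined the logarithmic factors, the laws for coupled pendulums, or whether gradient training attains the rate of the least-squares minimizer.

# Appendix

## A Proofs of the Network Constructions

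### A.1 Proof of Theorem 5

Put $L=\log(1/\delta)$, $\ell=\delta^{2/5}$ and $\eta=\delta/L^4$. We build a function $\widetilde g$ from $\widetilde O(\delta^{-8/5})$ patches whose integrals along $\delta$-polygons are close to those of $g$.

**• Splitting by velocity.** Let $\beta(y)=\min\{1,(2-|y|)_+\}$ and
$$
r(x,y)=\beta(x/3)\big(g(x,y)-g(x,0)\big).
$$
Let $w$ range over the powers of two in $[\ell,4]$, and let $w_*$ be the smallest of them. Define
$$
g_w=\big(\beta(y/w)-\beta(2y/w)\big)r,\qquad r_*=\beta(2y/w_*)\,r.
$$
On $Q$ we have $g=g(x,0)+r_*+\sum_wg_w$. All these functions are $C$-Lipschitz, because $|r|\le|y|$.

Interpolate $g(x,0)$ and $r_*$ with hats on a grid of mesh $\eta$. The error is $O(\eta)$, and the numbers of patches are $O(1/\eta)$ and $O(\ell/\eta^2)$.

The function $g_w$ is supported in $\{|x|\le6,\ w/2\le|y|\le2w\}$, so
$$
\|\nabla g_w\|_2^2\le Cw. \tag{5}
$$
From now on $\Lambda$ is the $C^2$ bump. Put
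$$
\chi_w(x,y)=\sum_{2\le|\nu|\le8}\Lambda(4y/w-\nu).
$$
This function equals 1 on the support of $g_w$ and vanishes for $|y|\le w/4$.

**• Splitting by frequency and direction.** Fix a real Schwartz kernel of integral one whose Fourier transform is supported in the unit disc. Convolve $g_w$ with its dilate at scale $\eta$. This changes $g_w$ by $O(\eta)$ uniformly, preserves (5), and confines the spectrum to $|\xi|\le1/\eta$.

Split this spectrum into the disc $|\xi|<\ell^{-2}$ and the annuli $1/h\le|\xi|<2/h$, where $h=2^{-j}\ell^2\ge\eta$ and $j\ge0$. Set $\theta=\ell/w\le1$. Split each annulus into $\lceil\pi/\theta\rceil$ equal sectors, each symmetric under $\xi\mapsto-\xi$. On the sector whose axis is the unit vector $\omega$,
$$
1/2\le h|\omega\cdot\xi|\le2,\qquad h|\omega^\perp\cdot\xi|\le\theta.
$$
In particular $|e^{ih\omega\cdot\xi}-1|\ge c$ there. Dividing by this multiplier, we write the component in that sector as
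$$
H(z+h\omega)-H(z)
$$
for a real function $H=H_{w,h,\omega}$. By Plancherel's theorem and (5), $\sum_\omega\|H\|_2^2\le Ch^2w$.

Write $H(z)=H^*(Az)$ with $Az=(\omega\cdot z/h,\ \theta\,\omega^\perp\cdot z/h)$. Then $H^*$ has spectrum in $[-2,2]^2$, and
$$
\sum_\omega\|H^*\|_2^2=\frac\theta{h^2}\sum_\omega\|H\|_2^2\le C\ell. \tag{6}
$$

**• Thresholding.** Call $\nu\in\mathbb Z^2$ *heavy* if $\|H^*\|_{C^2(\nu+[-1,1]^2)}>\eta$, and *light* otherwise. The Sobolev embedding on squares and the bounded spectrum give
$$
\sum_\nu\|H^*\|^2_{C^2(\nu+[-1,1]^2)}\le C\|H^*\|^2_{W^{4,2}(\mathbb R^2)}\le C\|H^*\|_2^2.
$$
By (6), for each $(w,h)$ there are at most $C\ell/\eta^2=\widetilde O(\delta^{-8/5})$ heavy pairs $(\omega,\nu)$.

In the identity $H(z)=\sum_\nu\Lambda(Az-\nu)H^*(Az)$, keep the heavy terms whose supports meet $[-4,4]^2$. In each of them, replace $H^*$ by its Taylor polynomial at $\nu$ of degree $\lceil CL\rceil$. Call the resulting patch function $\widetilde H$. Fourier inversion gives $|\partial^\alpha H^*|\le C2^{|\alpha|}$, so the Taylor error is at most $\delta^3$.

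Treat the component in the disc $|\xi|<\ell^{-2}$ in the same way, with $A=\ell^{-2}I$, but keep all $O(\ell^{-4})=O(\delta^{-8/5})$ patches that meet $Q$. Call the result $\widetilde g_{w,0}$.

Let $\widetilde g$ be the sum of the two interpolants and
$$
\sum_w\chi_w(z)\Big(\widetilde g_{w,0}(z)+\sum_{h,\omega}\big[\widetilde H(z+h\omega)-\widetilde H(z)\big]\Big).
$$
For each triple $(w,h,\omega)$, let $F(z)$ be the sum of the light terms and put $e(z)=F(z+h\omega)-F(z)$. Then $F=F^*\circ A$ with $\|F^*\|_{C^2}\le C\eta$. There are $O(L^2/\ell)$ triples, and on $Q$
$$
g-\widetilde g=\sum_{w,h,\omega}\chi_w\,e+O(\eta L). \tag{7}
$$

**• Integrating the discarded terms.** Let $\Phi(z)=\int_0^hF(z+s\omega)\,ds$. Then
$$
\partial_\omega\Phi=e,\qquad|e|\le C\eta,\qquad|\Phi|\le Ch\eta,\qquad|\partial_{\omega^\perp}\Phi|\le C\theta\eta.
$$
Fix a $\delta$-polygon $V$ and a time interval $B$ of length at most $\ell$ on which $\chi_w(V)$ is not identically zero. Let $b$ be the velocity of $V$ at a non-vertex time in $B$ where $|Y|>w/4$. Since $\tau=o(\ell)$, (2) gives $|b|\ge w/8$. It also gives $|\dot V-b|\le C\ell\le C|b|\theta$ on $B$. Therefore
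$$
\frac d{dt}\Phi(V)=(b\cdot\omega)\,e(V)+O(|b|\theta\eta).
$$
Integrate over any subinterval $I\subset B$. The boundary terms are $O(h\eta)$, and $h\le\ell^2\le8\ell|b|\theta$. Together with $|e|\le C\eta$, this gives
$$
\Big|\int_Ie(V)\,dt\Big|\le C\ell\eta\,\min\Big\{1,\frac{\theta|b|}{|b\cdot\omega|}\Big\}. \tag{8}
$$
The weight $\chi_w(V)$ is bounded by 1 and has variation at most $C\ell/w\le C$ on $B$. Integration by parts shows that $\int_B(\chi_we)(V)\,dt$ obeys the same bound.

The axes $\omega$ are $\theta/2$-separated in angle, so the minima in (8) sum over $\omega$ to at most $CL$. Summing also over $O(1/\ell)$ intervals and $O(L^2)$ pairs $(w,h)$, we obtain
$$
\sum_{w,h,\omega}\Big|\int_0^{i\tau}(\chi_we)(V)\,dt\Big|\le C\eta L^3. \tag{9}
$$

**• Quadrature and cost.** Define $R_i(V)$ by the midpoint rule for $\int_0^{i\tau}\widetilde g(V)\,dt$, with a step $\Delta\asymp\eta\ell^{1/2}$ that divides $\tau$.

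The quadrature error for the Lipschitz function $g(V)$ is $O(\Delta)$. On each edge of $V$, the second derivative of $(\chi_we)(V)$ is at most $C\eta/h^2\le C/\eta$. Its quadrature error is thus at most $C\Delta^2/\eta\le C\eta\ell$, and the sum over all triples is $O(\eta L^2)$. With (7) and (9), the total error is at most $C\eta L^3$. This is less than $\delta/2$ for small $\delta$.

The rule evaluates $\widetilde O(\delta^{-2/5})$ patch functions at $1/\Delta=\widetilde O(\delta^{-6/5})$ points each. These functions have $\widetilde O(\delta^{-8/5})$ patches in total. By Lemma 1, a network of cost $\widetilde O(\delta^{-8/5})$ performs all evaluations, products and partial sums with additional error at most $\delta/2$. ∎

### A.2 Proof of Theorem 6

**• Occupation times.** We claim that for every admissible $v$, every $z_0=(x_0,y_0)$ with $0<|y_0|\le4$, and every $r>0$,
$$
\big|\{t:|v(t)-z_0|_\infty\le r\}\big|\le Cr\,|y_0|^{-3/2}. \tag{10}
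$$
By symmetry, assume $y_0>0$. The claim is trivial if $y_0<2r$, so assume also $y_0\ge2r$.

Consider the maximal intervals on which $\dot x>0$, and keep those on which $\dot x$ reaches $y_0/2$. On each of them, except possibly the last, $\dot x$ vanishes at both ends and has an interior maximum. Since $\ddot x$ vanishes at that maximum and is 3-Lipschitz, the interval has length at least $\sqrt{y_0/3}$. There are therefore at most $Cy_0^{-1/2}$ such intervals.

On each interval $x$ increases, and $\dot x\ge y_0/2$ while $v$ is in the square around $z_0$. Each interval thus contributes time at most $4r/y_0$. This proves (10).

**• Sampling the coefficients.** Let $\Lambda$ be the hat. By telescoping the bilinear interpolants of $g$ on the meshes $h=1,1/2,\dots,\delta/8$, we get
$$
\Big|g(z)-\sum_{h,\nu}c_{h,\nu}\Lambda(z/h-\nu)\Big|\le\frac\delta8\quad\text{on }Q,\qquad|c_{h,\nu}|\le2h.
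$$
The sum includes only patches that meet $Q$. Put $L=\log(1/\delta)$. Keep each coefficient independently with probability
$$
\pi_{h,\nu}=\min\big\{1,\ L^3h^3\delta^{-2}|h\nu_2|^{-3/2}\big\},
$$
where $\pi_{h,\nu}=1$ if $\nu_2=0$. Divide each retained coefficient by $\pi_{h,\nu}$, and call the resulting function $\widetilde g$.

For $a>0$ we have $\sum_{k\in\mathbb Z}\min\{1,(a/|k|)^{3/2}\}\le C(1+a)$. Apply this with $a=L^2h\delta^{-4/3}$ to each of the $O(1/h)$ columns on level $h$. The expected number of retained patches is at most $T=CL^3\delta^{-4/3}$. By Chernoff's inequality, the number exceeds $2T$ with probability at most $e^{-T/3}$. In that event we use the zero network.

**• Accuracy.** Let $R_i(V)$ be the left Riemann sum for $\int_0^{i\tau}\widetilde g(V)\,dt$. Choose its step $\Delta\asymp\delta$ to divide $\tau$, and small enough that the Riemann error for $g(V)$ is at most $\delta/8$. Fix $V$ and $i$, and put
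$$
\mu_{h,\nu}=\Delta\sum_{0\le j\Delta<i\tau}\Lambda\big(V(j\Delta)/h-\nu\big).
$$
Then $\sum_{h,\nu}\mu_{h,\nu}\le CL$. If the $j$th summand is nonzero, the admissible curve near $V$ is within $Ch$ of $h\nu$ throughout $[j\Delta,(j+1)\Delta]$. So (10) gives $\mu_{h,\nu}\le Ch|h\nu_2|^{-3/2}$. Whenever $\pi_{h,\nu}<1$, it follows that
$$
\frac{\mu_{h,\nu}}{\pi_{h,\nu}}\le\frac{C\delta^2}{L^3h^2}.
$$
The sampling error in $R_i(V)$ is a sum of independent centered variables. Each is bounded by $C\delta^2/(L^3h)\le C\delta/L^3$. Their total variance is at most
$$
\sum_{\pi_{h,\nu}<1}\frac{4h^2\mu_{h,\nu}^2}{\pi_{h,\nu}}\le\frac{C\delta^2}{L^2}.
$$
By Bernstein's inequality, the sampling error exceeds $\delta/2$ with probability at most $2e^{-cL^2}$. A union bound over $i$ makes the total failure probability less than $\delta^3$. Finally, Lemma 1 realizes the rule within $\delta/4$ at cost $\widetilde O(\delta^{-1}+T)$. ∎

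### A.3 Proof of Lemma 3

**• Computing the velocity.** Let $v^0=0$. Define the Picard iterates $v^{k+1}=(x^{k+1},\dot x^{k+1})$ by $\ddot x^{k+1}=g(v^k)+u$ with zero initial data. By induction, they are all admissible. In the norm $\|v\|_*=\sup_te^{-4t}|v(t)|_\infty$, each iteration reduces the distance to the solution of (1) by a factor of at least 4.

Define polygons $V^k=(X^k,Y^k)$ by $V^0=0$ and the vertex values
$$
Y^{k+1}(i\tau)=R_i(V^k)+\delta\sum_{0\le j\delta<i\tau}u(j\delta),\qquad X^{k+1}(i\tau)=\int_0^{i\tau}Y^{k+1}\,dt.
$$
Suppose that the rule is accurate on $V^k$. The Riemann sum for $u$ has error at most $\delta$. Linear interpolation of either component of $v^{k+1}$ has error at most $\tau^2=\delta$. Hence
$$
|V^{k+1}(t)-v^{k+1}(t)|_\infty\le\int_0^{\min\{t+\tau,1\}}|V^k-v^k|_\infty\,ds+4\delta.
$$
For $\tau\le1/8$ this implies $\|V^{k+1}-v^{k+1}\|_*\le\frac12\|V^k-v^k\|_*+4\delta$. Inductively, $\|V^k-v^k\|_*\le8\delta$. Since $8e^4<500$, each $V^k$ is a $\delta$-polygon.

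Stop after $\log_4(1/\delta)$ rounds and clip the final velocity vertices to $[-2,2]$. In case (i), this is a network of cost $\widetilde O(\delta^{-\alpha})$. It returns the vertices of a piecewise linear function $Y_\delta$ with $\|Y_\delta-\dot x\|_\infty\le C\delta$ for all $u\in U$.

In case (ii), use an independent copy of the rule in each round. The polygon $V^k$ is then independent of the copy applied to it. For each $u$, some round fails with probability at most $\delta^3\log_4(1/\delta)\le\delta^2$, and the error is always at most 4. By Fubini's theorem, some realization satisfies
$$
\int\|Y_\delta-\dot x\|^2_\infty\,d\rho_u\le C\delta^2.
$$

**• Assembling the DeepONet.** Let $\varepsilon=4^{-J}$. The linear interpolant of $x$ on the mesh $2^{-J}$ is within $\varepsilon$ of $x$. It equals
$$
t\int_0^1\dot x+\sum_{l=1}^J\ \sum_{\substack{0<k<2^l\\k\text{ odd}}}d_{l,k}\,(1-|2^lt-k|)_+,
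$$
where
$$
d_{l,k}=\frac12\Big(\int_{(k-1)2^{-l}}^{k2^{-l}}\dot x-\int_{k2^{-l}}^{(k+1)2^{-l}}\dot x\Big).
$$
Take these functions of $t$ as the trunk nets, counting the first term as level $l=0$. On level $l$, each branch net computes its coefficient with $\dot x$ replaced by $Y_{\delta_l}$, where $\delta_l\in[2^l\varepsilon,2^{l+1}\varepsilon]$ is a power of $1/4$.

The hats on one level do not overlap, so that level contributes an error of at most $2^{-l}\|Y_{\delta_l}-\dot x\|_\infty$. The total error, measured uniformly in $t$, is therefore at most $C(J+1)\varepsilon$. This holds for every $u$ in case (i), and in $L^2(\rho_u)$ in case (ii). Clipping does not increase it.

The total size is
$$
\sum_{l=0}^J2^l\,\widetilde O\big((2^l\varepsilon)^{-\alpha}\big)=\widetilde O(\varepsilon^{-\alpha}).
$$
Choose $\varepsilon\asymp N_\#^{-1/\alpha}\log^CN_\#$. All sensors used are multiples of $\varepsilon\ge1/N_\#$, so the network belongs to $\mathcal G(N_\#)$. ∎

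## B Proofs of the Packing Lemmata

If $x$ solves (1) for $(g,u)$, then $\varrho x$ solves it for $(\varrho g(\cdot/\varrho),\varrho u)$. For $0<\varrho\le1$, this rescaling preserves Assumption 1. It therefore suffices to use inputs whose suprema and Lipschitz constants are bounded by an absolute constant.

### B.1 Proof of Lemma 4

**• Forces and routes.** Let $k$ be a large integer, let $h=k^{-2}$, and let $\Lambda$ be the hat. For a vector $\mathbf s$ indexed by the $\nu\in\mathbb Z^2$ with $1<h\nu_1<2$ and $8\le h\nu_2\le13$, define
$$
D_{\mathbf s}(z)=h\sum_\nu s_\nu\Lambda(z/h-\nu),\qquad g_{\mathbf s}(x,y)=c_0\,y\,D_{\mathbf s}(x,y).
$$
For sign vectors, $g_{\mathbf s}$ is $Cc_0$-Lipschitz and satisfies Assumption 1 when the constant $c_0$ is small.

Fix a smooth function $0\le\psi\le10$ that is supported in $(0,1)$ and equals 10 on $[1/4,3/4]$. Put $\psi_i(x)=\psi(k(x-1)-i)$ for $0\le i<k$. For $a\in[0,1]$, $b\in[9,10]$ and $\mathbf r\in\{0,1\}^k$, define the *route*
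$$
\gamma(x)=b+a(x-1)+h\sum_ir_i\psi_i(x).
$$
All routes satisfy $|\gamma'|+|\gamma''|\le C$. Let
$$
I(\mathbf s;\gamma,x_1)=\int_1^{x_1}D_{\mathbf s}(x,\gamma(x))\,dx.
$$
This vanishes for $x_1\le1$ and is constant for $x_1\ge2$.

**• No route collects more than $Ch^{5/4}$.** As a linear form in $\mathbf s$, the integral $I$ has $O(1/h)$ nonzero coefficients, each at most $h^2$. For independent random signs, Hoeffding's inequality gives
$$
\mathbb P\big(|I|>\lambda h^{5/4}\big)\le2e^{-c\lambda^2k}.
$$
Also, $I$ is $C$-Lipschitz in $(a,b,x_1)$. Take a union bound over the $2^k$ choices of $\mathbf r$ and an $h^2$-net of these three parameters. With probability at least $3/4$,
$$
|I(\mathbf s;\gamma,x_1)|\le C_1h^{5/4}\quad\text{for all routes and all }x_1. \tag{11}
$$

**• Some route collects $ch^{5/4}$.** Let $J_i(\mathbf s;a,b)$ be the change in $I(\mathbf s;\gamma,2)$ when $r_i$ is switched from 0 to 1. It does not depend on the other bits. Define the seminorm
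$$
\Gamma(\mathbf s)=\int_0^1\!\!\int_9^{10}\sum_i|J_i(\mathbf s;a,b)|\,db\,da.
$$
For fixed $(a,b)$, the sum $\sum_i|J_i|$ is the difference between the maximum and the minimum of $I(\mathbf s;\gamma,2)$ over $\mathbf r$. Hence some route satisfies $|I(\mathbf s;\gamma,2)|\ge\Gamma(\mathbf s)/2$.

We first bound the mean of $\Gamma$ from below. For each $i$, there are at least $ck$ columns $\nu_1$ whose hats lie where $\psi_i=10$. In each such column, take the node closest to the line $y=b+a(x-1)$. The line contributes at least $ch^2$ to the coefficient of this node, and the line lifted by $10h$ misses its hat.

The coefficient vector of $J_i$ thus has Euclidean norm at least $ch^2\sqrt k=ch^{7/4}$. For independent random sign vectors $\mathbf s,\mathbf s'$, Khintchine's inequality gives
$$
\mathbb E\,\Gamma(\mathbf s-\mathbf s')\ge ck\,h^{7/4}=ch^{5/4}. \tag{12}
$$

We next bound the Lipschitz constant of $\Gamma$. Let $\mathbf s$ be any real vector, and extend $J_i$ to all $(a,b)\in\mathbb R^2$. Let $\widehat D(x,\xi)$ be the Fourier transform of $D_{\mathbf s}$ in its second variable. The transform of $J_i$ in $b$ is
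$$
\widehat J_i(a,\xi)=\int\widehat D(x,\xi)\big(e^{\mathrm i\xi h\psi_i(x)}-1\big)e^{\mathrm i\xi a(x-1)}\,dx.
$$
By Plancherel's theorem in $a$ and the inequality $|e^{\mathrm it}-1|^2\le2|t|$,
$$
\int|\widehat J_i|^2da=\frac{2\pi}{|\xi|}\int|\widehat D|^2\,\big|e^{\mathrm i\xi h\psi_i}-1\big|^2dx\le Ch\int_{\operatorname{supp}\psi_i}|\widehat D|^2dx.
$$
Integrating in $\xi$ and summing over $i$ gives
$$
\sum_i\|J_i\|_2^2\le Ch\|D_{\mathbf s}\|_2^2\le Ch^5|\mathbf s|^2.
$$
By the Cauchy–Schwarz inequality,
$$
\Gamma(\mathbf s)\le C\sqrt k\,h^{5/2}|\mathbf s|=Ch^{9/4}|\mathbf s|. \tag{13}
$$

A convex $K$-Lipschitz function $f$ of independent signs satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-ct^2/K^2}$ (Talagrand, 1996). By (12) and (13), the inequality
$$
\Gamma(\mathbf s-\mathbf s')\ge c_1h^{5/4} \tag{14}
$$
fails with probability at most $C\exp(-ch^{-2})$.

Draw $\lfloor\exp(c'h^{-2})\rfloor$ independent sign vectors, with $c'$ small. With probability at least $3/4$, all pairs satisfy (14). By Markov's inequality, with probability at least $1/2$, half of the vectors satisfy (11). We thus obtain $\exp(ch^{-2})$ vectors with both properties.

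**• Separation of the operators.** Take two of these vectors, $\mathbf s$ and $\mathbf s'$, and a route with $|I(\mathbf s-\mathbf s';\gamma,2)|\ge c_1h^{5/4}/2$. Let $X$ solve $\dot X=\gamma(X)$ on $[0,1]$ with $X(1/4)=1$. This function is increasing, and $X(1/2)>2$.

Put $x=\zeta X$, where $\zeta:[0,1]\to[0,1]$ is a fixed smooth function that vanishes near 0 and equals 1 on $[1/4,1]$. Then $x<1$ before time $1/4$, and $\dot x=\gamma(x)$ afterwards. The input
$$
u=\ddot x-g_{\mathbf s}(x,\dot x)
$$
is bounded and Lipschitz with absolute constants, and $G_{g_{\mathbf s}}(u)=x$.

Let $d=x-G_{g_{\mathbf s'}}(u)$. Subtract the two equations and integrate, using $\dot x\,dt=dx$. Since $g_{\mathbf s'}$ is $Cc_0$-Lipschitz and $\|d\|_\infty\le\|\dot d\|_\infty$,
$$
\big|\dot d(t)-c_0I(\mathbf s-\mathbf s';\gamma,x(t))\big|\le Cc_0\|\dot d\|_\infty.
$$
For small $c_0$, (11) implies $\|\dot d\|_\infty\le4c_0C_1h^{5/4}$. The right-hand side above is then at most $c_0c_1h^{5/4}/4$, after decreasing $c_0$ if necessary.

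On $[1/2,1]$, the derivative $\dot d$ therefore has constant sign and modulus at least $c_0c_1h^{5/4}/4$. Hence $\|d\|_\infty\ge ch^{5/4}$. Taking $h\asymp\varepsilon^{4/5}$ completes the proof. ∎

### B.2 Proof of Lemma 5

We use rapid oscillations that return to one cell of the phase plane for a fixed fraction of the time.

Let $z_\nu=(x_\nu,y_\nu)$ range over the points of $4h\mathbb Z^2$ with $-1\le x_\nu\le0$ and $4h\le y_\nu\le h^{2/3}/2$. There are $M\asymp h^{-4/3}$ of them. For $\mathbf s\in\{0,1\}^M$, define
$$
g_{\mathbf s}(z)=\frac h2\sum_\nu s_\nu\min\big\{1,(2-|z-z_\nu|_\infty/h)_+\big\}.
$$
The bumps do not overlap. Thus $g_{\mathbf s}$ satisfies Assumption 1, takes values in $[0,h/2]$, and vanishes for $y\le2h$. In particular $G_{g_{\mathbf s}}(0)=0$.

Fix a smooth bump with values in $[0,1]$ that is supported in $(0,1/2)$ and equals 1 on an interval of length $1/3$. Extend it to a 1-periodic function $W$ with $W(t+1/2)=-W(t)$. Put $P=h^{1/3}$.

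For each $\nu$, define a reference motion $x^0$ as follows. On $[0,1/2]$, it is $x_\nu$ times a fixed smooth nondecreasing function that equals 0 near time 0 and equals 1 near time $1/2$. Afterwards,
$$
\dot x^0(t)=y_\nu W\big((t-1/2)/P\big).
$$
The input $u_\nu=\ddot x^0$ is bounded and Lipschitz with absolute constants, because $y_\nu\le P^2$. For $t\ge1/2$ we have $|x^0-x_\nu|\le y_\nu P\le h/2$.

The solution for $(g_{\mathbf s},u_\nu)$ stays within $h/2$ of $(x^0,\dot x^0)$ in both coordinates. Consequently, the force acting on it vanishes whenever $\dot x^0\le0$, which includes all of $[0,1/2]$. It equals $s_\nu h/2$ whenever $W=1$. The remaining times occupy at most one sixth of each period.

Suppose that $s_\nu=1$ and $s'_\nu=0$, and let $d$ be the difference of the two solutions. Then $d=0$ on $[0,1/2]$, and for $t\ge1/2$
$$
\dot d(t)\ge\frac h2\Big(\frac{t-1/2}6-2P\Big).
$$
For small $h$, it follows that $d\ge ch$ on $[3/4,1]$.

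Let $\rho_u$ be uniform on the inputs $u_\nu$. The Varshamov–Gilbert bound provides $2^{M/8}$ vectors at mutual Hamming distance at least $M/8$. Their operators are $ch$-separated in $L^2(\rho_u\otimes dt)$. Their distances are at most $h$, since all the forces take values in $[0,h/2]$. ∎

## C Proofs of the Auxiliary Lemmata

### C.1 Proof of Lemma 1

**• Table lookup.** Let $F:\mathbb Z\to[-W,W]$ vanish outside a set of $T$ integers, and put $M=m+2T$. We build a network with real inputs $k_1,\dots,k_m$ whose $i$th output equals $F(k_i)$ whenever $k_i$ is an integer. All its outputs will be bounded by $MW$.

Create $M$ records, each with a key and a load. Input $i$ has key $k_i$ and load 0. Each integer $k$ in the table gives two records, $(k-\frac12,F(k))$ and $(k+\frac12,-F(k))$. For every integer $k$, the loads with key below $k$ sum to $F(k)$.

Sort the keys with Batcher's (1968) network, which has $D=O(\log^2M)$ layers of comparators. Put $\eta=1/(5D)$. A comparator with incoming keys $a,b$ outputs their minimum and maximum, and stores $s=2MW(a-b)_+/\eta$. It transforms the loads by
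$$
(w,w')\mapsto\big(w+\mathrm{CL}_s(w'-w),\ w'-\mathrm{CL}_s(w'-w)\big). \tag{15}
$$
On loads bounded by $MW$, this acts as a convex combination of the identity and the swap. It is the identity if $a\le b$, and the swap if $a-b\ge\eta$. Load therefore passes only between wires whose keys differ by at most $\eta$.

After sorting, each original load is distributed among positions whose keys are within $1/5$ of its own. Take partial sums of the loads. At a position whose key is within $1/5$ of an integer $k$, the partial sum contains all the load of the table records below $k$ and none of the others. It equals $F(k)$.

Send the partial sums backward through the comparators, again using (15) with the stored values of $s$. Input wire $i$ receives a convex combination of partial sums at positions whose keys are within $1/5$ of $k_i$. If $k_i$ is an integer, it receives $F(k_i)$. The size is $O(MD^2)$, including the storage of the values $s$, and the depth is $O(D)$.

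**• Evaluating a patch function.** Let $\omega(t)=(1-\operatorname{dist}(t,3\mathbb Z))_+$ and $\zeta(t)=\omega(t-1)-\omega(t+1)$. The function $\zeta$ is 3-periodic and equals $t$ on $[-1,1]$. By repeated folding with the absolute value, both functions are computed exactly on an interval of length $\delta^{-C}$ with size $O(\log(1/\delta))$.

Put $\xi=Az$ and fix a residue class $r\in\{0,1,2\}^d$. Compute $\nu_i=\xi_i-\zeta(\xi_i-r_i)$. If all $\omega(\xi_i-r_i)$ are positive, then $\nu$ is the unique integer vector congruent to $r$ modulo 3 with $\Lambda(\xi-\nu)\ne0$. This residue class then contributes
$$
\prod_ip\big(\omega(\xi_i-r_i)\big)\cdot P_\nu(\xi-\nu)
$$
to $\varphi(z)$, where $P_\nu=0$ for $\nu\notin E$. Otherwise, both its contribution and the first factor vanish, whatever coefficients are used in the second factor.

Encode $\nu$ by an integer linear form that is injective on the relevant integer vectors. Retrieve each of the $O(\log^2(1/\delta))$ coefficients of $P_\nu$ by one lookup network, shared by all $m$ points. All intermediate values are polynomially bounded, so approximate multiplication gives the required accuracy. Summing over $r$ completes the construction. ∎

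### C.2 Proof of Lemma 2

Let $L=\log^{A_0}N_\#$, and pad all hidden layers to width $N_\#$. There are at most $(CLN_\#^3)^{CN_\#}$ choices for $N$, the depths and the positions of the nonzero parameters.

Each layer is Lipschitz in the maximum norm with constant $B=CN_\#^{A_0+1}$. By induction over the layers, changing each nonzero parameter by at most $\eta$ changes the operator by at most $\eta B^{CL}$. Discretizing the parameters with mesh $\varepsilon B^{-CL}$ proves the bound. ∎

### C.3 Proof of Lemma 6

For $F\in\mathcal G(N_\#)$, let $A_i\in[0,4]$ be the average of $(F-G)^2$ over group $i$. Let $Z_i(F)$ be the average over that group of the excess loss $(F-G)^2-2\xi(F-G)$. Put $Z(F)=m^{-1}\sum_iZ_i(F)$ and $\lambda=1/(2+4\sigma^2)$.

Condition on the design, and then use $e^{-s}\le1-s/2$ on $[0,1]$. This gives
$$
\mathbb Ee^{-\lambda Z_i(F)}\le\mathbb Ee^{-\lambda A_i+2\lambda^2\sigma^2A_i}\le\mathbb Ee^{-\lambda A_i/2}\le e^{-\lambda\mathbb EA_i/4}.
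$$
By independence of the groups,
$$
\mathbb E\exp\Big(\lambda m\big[\tfrac14\|F-G\|^2_{L^2(\mu)}-Z(F)\big]\Big)\le1.
$$
By Jensen's inequality, the expected maximum of the bracket over a minimal $1/m$-net is at most $\log\mathcal N(1/m,\mathcal G(N_\#))/(\lambda m)$. Replacing $\widehat G$ by its nearest net point changes the bracket by at most $C/m$ in expectation. Finally, $\widehat G$ minimizes $Z$, so
$$
\mathbb EZ(\widehat G)\le\inf_F\mathbb EZ(F)=\inf_F\|F-G\|^2_{L^2(\mu)}.
$$
Combining these three facts proves the lemma. ∎
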